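# Guaranteed Benefits of Influence against Fixed and Responding Rivals in Linear Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overall evaluations on benefits of influence (OEBI) problem of Guo, Zhang and Wu, a promoter selects at most $k$ seeds to maximize $w(S)-z(S)$, the benefit of its cascade minus the loss caused by a rival. The known guarantee for this non-monotone, non-submodular objective is data-dependent. We prove constant guarantees on every directed network under the linear threshold model, up to an arbitrarily small additive sampling error. A polynomial-time algorithm earns at least $0.23\,w(O)-z(O)$, and at least $(1-1/e-\eta)w(O)-2\eta^{-2}z(O)$, for every feasible $O$ and every $\eta\in(0,1)$. Maximizing the benefit under a cap on the loss has a $0.115$-approximation. If the rival chooses its seeds after seeing ours, the best achievable coefficient of the loss is $\Theta(\log n/\log\log n)$, unless NP has randomized quasi-polynomial algorithms. Unless NP = RP, no purely multiplicative guarantee exists for OEBI, and no constant coefficients are possible under the independent cascade model.

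## I. Introduction

Viral marketing relies on the users of a social network to pass a product on to their friends. Influence maximization (IM) [2] asks which $k$ users should start this process. Its objective is monotone and submodular, so the greedy algorithm has ratio $1-1/e$. This theory assumes that reaching another user never hurts.

Guo, Zhang and Wu [1] observed that a rival breaks this assumption. A user who hears from both companies is worth less, and may be worth a negative amount. Their OEBI problem maximizes $f=w-z$, where the benefit $w$ and the loss $z$ are monotone and submodular. They replace both functions by modular bounds and certify a ratio once the algorithm has run. This leaves open what can be promised in advance.

**Example 1.** A company seeds $k$ members of one close-knit forum. Each of them alone would reach the whole forum, including the rival's customers. The company suffers the resulting loss once, but the modular bound $\sum_{s\in S}z(\{s\})$ charges it $k$ times.

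Here the overcharge disappears when redundant seeds are dropped. We prove that this repair always works under the linear threshold model (LT-model). Any seed set can be thinned so that every user keeps a constant fraction of her activation probability, while the expected number of seeds reaching her is at most that original probability. Cycles are the main difficulty, because they destroy the Markov property of reverse sampling.

Our results are as follows. Algorithmic bounds hold with high probability and up to an additive error $\varepsilon M$, where $M$ is the total weight. The set $O$ is any set of at most $k$ seeds.

1. **Fixed rival** (Theorem 7). Under the LT-model, one algorithm achieves both $f(S)\ge0.23\,w(O)-z(O)$ and $f(S)\ge(1-1/e-\eta)w(O)-2\eta^{-2}z(O)$. It earns a constant fraction of $f(O)$ whenever $w(O)\ge\kappa z(O)$ for a constant $\kappa>e$.
2. **Capped loss** (Theorem 8). Under the LT-model, maximizing $w$ subject to $z(S)\le B$ has a $0.115$-approximation. The cap is exceeded by at most the additive error.
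3. **Responding rival** (Theorems 3 and 9). Under the LT-model, a rival that moves after seeing our seeds raises the coefficient of the loss to $O(\log n/\log\log n)$. This order is optimal unless NP has randomized quasi-polynomial algorithms.
4. **Limits** (Theorems 1 and 2). Unless NP = RP, the coefficients of benefit and loss cannot be made equal under the LT-model. Under the independent cascade model (IC-model), they cannot both be constant, even with the in-degree probabilities used in the experiments of [1].

**Organization:** Sec. II reviews earlier work and Sec. III defines the problems. Sec. IV proves the hardness results and the thinning theorem. Sec. V gives the algorithms, and Sec. VI concludes.

## II. Related Works

**Influence Maximization:** Kempe *et al.* [2] formulated IM and described both models by random realizations. Borgs *et al.* [3] introduced reverse influence sampling, and ratio $1-1/e-\varepsilon$ is now attainable in almost linear time [4]. These results need nonnegative user weights.

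**Profit and Unwanted Influence:** Tang *et al.* [5] studied benefit minus propagation cost and, like [1], gave data-dependent bounds. Padmanabhan *et al.* [6] capped the expected number of influenced non-target users. They showed that a constant ratio is hard in general and gave a greedy bound with a network-dependent additive error. Their problem is a special case of our Problem 2. Chen *et al.* [7] studied a ratio objective with vulnerable users. He and Kempe [8] proved that the difference of two IC influence functions is inapproximable.

**Non-submodular Maximization:** General differences of submodular functions are inapproximable [9], and a general submodular cost constraint forces a polynomial loss in the oracle model [10]. For a modular cost $c$, one can achieve $(1-1/e)w(O)-c(O)$ [11], [12]. Applied directly to OEBI, this charges the loss up to $k$ times. We know of no published constant guarantee for general LT networks.

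**Tools:** Our thinning adapts the equilibrium measure of Markov chain potential theory, as used by Benjamini *et al.* [13]. Markov structure also underlies the constant approximation of Désir *et al.* [14] for assortment optimization. Theorem 4 is an LT analogue of an inequality that Kozma and Nitzan [15] conjectured for undirected percolation and that has since been proved (see [16]). Their inequality is false for the LT-model, and our proof does not use it. The rounding steps follow [17]–[19]. The label cover reductions follow those for red-blue set cover [20] and for packing with congestion [21], [22].

## III. Problem Formulation

### A. Diffusion Model and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes and no loops. Each edge $(v,u)$ has a weight $b_{vu}\in[0,1]$. An IC realization keeps each edge independently with probability $b_{vu}$. The LT-model requires $\sum_v b_{vu}\le1$. In an LT realization, each node $u$ independently chooses at most one *parent*, taking $v$ with probability $b_{vu}$, and keeps only that incoming edge [2].

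The reverse reachable set (RR-set) $R_u$ consists of the nodes that reach $u$ in the realization, including $u$. Write
$$h_S(u)=\Pr[R_u\cap S\ne\emptyset],\qquad H_{us}=\Pr[s\in R_u],\qquad y(R)=\sum_{s\in R}y_s .$$
Thus $(Hy)(u)=\mathbb E[y(R_u)]$ for every vector $y$.

Under the LT-model, $R_u$ is the node set of the *reverse walk* $u=X_0,X_1,\dots,X_\tau$. This walk follows parents. It stops when the current node has no parent or its parent has already been visited.

### B. Problem Definition

As in [1], the rival's cascade is independent of ours and follows its own IC-model or LT-model. Let $r_{S_r}(u)$ be the probability that it reaches $u$ from the seed set $S_r$. A user whom we reach is worth $p(u)\ge0$ if the rival misses her, and $q(u)\le p(u)$ otherwise. Put $l=p-q$ and $M=p(V)+l(V)$, and define
$$w(S)=\sum_u p(u)h_S(u),\qquad z(S,S_r)=\sum_u l(u)\,r_{S_r}(u)\,h_S(u).$$
We write $z(S)$ when $S_r$ is fixed. A set is *feasible* if it has at most $k$ nodes, where $1\le k\le n$.

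**Problem 1 (OEBI [1]).** Given $S_r$, find a feasible $S$ maximizing $f(S)=w(S)-z(S)$.

**Problem 2 (Capped loss).** Given $S_r$ and $B\ge0$, find a feasible $S$ maximizing $w(S)$ subject to $z(S)\le B$.

**Problem 3 (Responding rival).** Given $1\le k_r\le n$, let $z^*(S)=\max_{|S_r|\le k_r}z(S,S_r)$. Find a feasible $S$ maximizing $f^*(S)=w(S)-z^*(S)$.

An algorithm is *efficient* if, given $\varepsilon,\delta\in(0,1)$, it runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, and succeeds with probability at least $1-\delta$. An *$(\alpha,\theta)$-approximation* for Problem 1 is an efficient algorithm that returns a feasible $S$ with
$$f(S)\ge\alpha\,w(O)-\theta\,z(O)-\varepsilon M\qquad\text{for all feasible }O. \tag{1}$$
For Problem 3, replace $f,z$ by $f^*,z^*$.

Any signed *net weights* $c:V\to\mathbb R$ define an instance of Problem 1. Take $S_r=\{u:c(u)<0\}$, $p=\max\{c,0\}$ and $q=c$. Then $f(S)=\sum_uc(u)h_S(u)$ and $M=\sum_u|c(u)|$. The positive weights form $w$ and the negative weights form $z$.

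## IV. Further Discussions about the Objective

We first determine which guarantees are impossible, and then show how to linearize the loss.

### A. The Hardness

A label cover instance is a bipartite graph with edge set $F$ and a nonempty set of allowed label pairs on each edge. We use the following consequence of the PCP and parallel repetition theorems [23], [24].

For $\gamma\le1/2$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\gamma))}$ into an instance with degrees and alphabet size $\gamma^{-O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than $\gamma|F|$ edges.

A *candidate* is an edge together with one of its allowed pairs. A set of candidates gives each vertex $v$ a list $L(v)$ of labels. Suppose that labels are drawn independently and uniformly from the nonempty lists. Then an edge $vv'$ with $j\ge1$ chosen candidates is satisfied with probability at least
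$$\frac{j}{|L(v)|\,|L(v')|}. \tag{2}$$

**Theorem 1.** *Fix constants $\alpha,\theta>0$ and assume NP $\ne$ RP. Under the IC-model, Problem 1 has no $(\alpha,\theta)$-approximation, even on acyclic networks with $b_{vu}=1/\mathrm{indeg}(u)$. On these networks, no efficient algorithm for Problem 2 achieves $w(S)\ge\alpha\,\mathrm{OPT}-\varepsilon M$ with $z(S)\le\theta B+\varepsilon M$.*

*Proof.* Fix a small $\zeta\in(0,1)$, and put $t=14/\zeta^2$ and $\gamma=\zeta/t^2$. Each candidate becomes a node with no incoming edges. Let the constant $r$ bound the number of candidates on the edges at any one vertex.

A *detector* for a nonempty set $C$ of at most $r$ candidates is a new complete binary tree of depth $r$, directed toward its root. Every leaf has in-neighborhood $C$.

Suppose that no node of the tree is seeded. If $S\cap C=\emptyset$, the root is inactive. Otherwise, the activation probability $g_j$ at height $j$ satisfies $g_0\in[1/r,1]$ and $g_{j+1}=1-(1-g_j/2)^2$. Hence
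$$\frac1{g_{j+1}}=\frac1{g_j}+\frac1{4-g_j},\qquad\text{so}\qquad \frac3{4r}\le g_r\le\frac4r .$$

For each edge, build $N=\lceil r/\zeta\rceil$ detectors for its candidates, each with net weight $r/(N|F|)$ at the root. For each vertex $v$ and each label that some candidate gives it, build one detector for the candidates that do so. Its root has net weight $-\zeta r\deg(v)/(2|F|)$. All other net weights are zero, and $k=|F|$.

A satisfying labeling gives a set $O$ with $w(O)\ge3/4$ and $z(O)\le4\zeta$.

Now suppose that the formula is unsatisfiable, and let $S$ be feasible. Detectors containing a seed contribute at most $r/N\le\zeta$ to $w(S)$, so $w(S)\le5$. Also,
$$z(S)\ge\frac{3\zeta}{8|F|}\sum_{vv'\in F}\bigl(|L(v)|+|L(v')|\bigr).$$
If $z(S)\le5$, at most $\zeta|F|$ edges have $|L(v)|+|L(v')|>t$. By (2), at most $\gamma t^2|F|=\zeta|F|$ of the other edges have a seeded candidate. Thus $z(S)\le5$ implies $w(S)\le9\zeta$, and $f(S)\le9\zeta$ in all cases.

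Both $w(S)$ and $z(S)$ can be computed exactly on this network. For small enough $\zeta$, either algorithm, run with $\varepsilon M\le\zeta$ and $B=4\zeta$, would decide 3SAT with one-sided error. ∎

**Theorem 2.** *There is a constant $c_0>0$ such that, under the LT-model, it is NP-hard to distinguish $\max f=0$ from $\max f\ge2c_0M$. Unless NP = RP, Problem 1 therefore has no $(\alpha,\theta)$-approximation with constant $\alpha>0$ and $\theta\le(1+c_0)\alpha$.*

*Proof.* For some constant $\gamma_0>0$, given a graph with edge set $F$ and an integer $0\le K\le|F|$, it is NP-hard to distinguish a maximum cut of at most $K$ from one of at least $K+\gamma_0|F|$ [25].

Create a node $v_i$ for each vertex $i$, and one more node $v_0$. These nodes have no parents. Let $x_i$ indicate whether $v_i$ is seeded. For each of the two orientations $(i,j)$ of each edge, add three nodes:

- Node $s$ has net weight $8$ and always chooses parent $a$.
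- Node $a$ has net weight $24$ and chooses $b,v_0,v_i$ with probabilities $\frac12,\frac14,\frac14$.
- Node $b$ has net weight $-48$ and chooses $a,s,v_j$ with probabilities $\frac12,\frac14,\frac14$.

Also add $1,1,8$ to the net weights of $v_0,v_i,v_j$. With $\sigma=x_0+x_i$, these six weights contribute to $f$ as follows.

| Seeds among $s,a,b$ | $h(s)$ | $h(a)$ | $h(b)$ | Contribution |
|---|---|---|---|---|
| none | $\sigma/4+x_j/8$ | $\sigma/4+x_j/8$ | $3\sigma/16+x_j/4$ | $0$ |
| $\{s\}$ | $1$ | $\sigma/4+(1+x_j)/8$ | $\sigma/8+(1+x_j)/4$ | $\sigma-x_j-1$ |
| $\{a\}$ or $\{s,a\}$ | $1$ | $1$ | $(3+x_j)/4$ | $\sigma-4x_j-4$ |
| $\{b\}$ | $1/2+\sigma/4$ | $1/2+\sigma/4$ | $1$ | $9\sigma+8x_j-32$ |
| $\{s,b\}$ | $1$ | $1/2+\sigma/4$ | $1$ | $7\sigma+8x_j-28$ |
| $\{a,b\}$ or all | $1$ | $1$ | $1$ | $\sigma+8x_j-16$ |

The last four rows are always negative, so the best contribution is $x_0x_i(1-x_j)$. Subtract $K$ from the net weight of $v_0$ and take $k=n$. Then $\max f=\max\{0,\text{maximum cut}-K\}$ and $M\le181|F|$. This proves the first claim with $c_0=\gamma_0/362$.

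If $f(O)\ge2c_0M$, then $\alpha w(O)-\theta z(O)\ge\alpha f(O)-\alpha c_0z(O)\ge\alpha c_0M$. With $\varepsilon<\alpha c_0$, the algorithm would find a set of positive value, and the table lets us verify this exactly. ∎

**Theorem 3.** *There is a constant $c_1>0$ such that, for every constant $\alpha>0$, Problem 3 under the LT-model has no $(\alpha,\ c_1\alpha\log n/\log\log n)$-approximation unless 3SAT has a randomized algorithm with running time $\nu^{O(\log\log\nu)}$. This holds even for $k_r=1$.*

*Proof.* Take $t=\lceil\log\nu\rceil$, $\gamma=t^{-3}$ and $k=|F|$. Each candidate becomes a node with $p=q=1/|F|$.

Consider each set $K$ of $t+1$ candidates that give $t+1$ different labels to a common vertex. Add a node $v_K$ with $p=q=0$. For each $s\in K$, add a node $(K,s)$ with $p=0$ and $q=-1/t$. Its parent is always $s$ in our cascade and always $v_K$ in the rival's cascade.

The network has $n\le\nu^{O(\log t)}t^{O(t)}=2^{O(t\log t)}$ nodes. Hence $c_1\log n/\log\log n\le t/2$ for a suitable $c_1$.

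A satisfying labeling gives a set $O$ that contains at most one member of each $K$. So $w(O)=1$ and $z^*(O)\le1/t$. With $\varepsilon M\le\alpha/4$, the algorithm would return a set with $f^*(S)\ge\alpha/4$.

Suppose that the formula is unsatisfiable. Every feasible $S$ has $w(S)\le1$. If some list has more than $t$ labels, then $S$ contains some $K$, and seeding $v_K$ gives $z^*(S)>1$. Otherwise, (2) gives $w(S)\le t^2\gamma=1/t$. Thus $f^*(S)\le1/t<\alpha/4$ for large $\nu$. Since $f^*(S)$ is easy to compute here, the two cases can be distinguished. ∎

### B. Linearization of the Loss

From now on, our cascade follows the LT-model.

**Lemma 1 (Restart).** *Condition on $\tau\ge j$ and on $X_0,\dots,X_j$. The rest of the walk can be coupled with an unconditioned reverse walk from $X_j$ so that they agree until the latter steps onto one of $X_0,\dots,X_{j-1}$, at which point the former stops. In particular, $\{X_j,\dots,X_\tau\}$ is contained in an unconditioned copy of $R_{X_j}$.*

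*Proof.* The conditioning fixes only the parents of $X_0,\dots,X_{j-1}$. Resample those parents and keep all the others. ∎

Let $\psi:[0,1]\to[0,1]$ be the inverse of the increasing function $x\mapsto xe^{1-x}$. Note that $\psi(m)=me^{\psi(m)-1}\ge m/e$.

**Theorem 4 (Gluing).** *Seed each node $v$ independently with probability $\pi_v$, and let $\varphi(v)$ be the probability that $v$ is activated. Let $A\subseteq V$ and $m\in[0,1]$. If $\varphi(t)\ge m$ for every $t\in A$, then*
$$\varphi(u)\ge\psi(m)\,h_A(u)\qquad\text{for every }u.$$

The difficulty is that a walk arriving at $A$ may be stopped by its own past. We measure this effect with a submartingale and discount its growth.

*Proof.* Add a node $*$ with no parent. Let each $v$ choose $*$ with probability $\pi_v$, and otherwise make its original choice. Then $\varphi(v)$ is the probability that the walk from $v$ reaches $*$. Add $*$ to $A$. The hypothesis still holds and $h_A(u)$ does not decrease, so it suffices to treat this network. Let $N$ be its number of nodes.

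Consider the walk from $u$, and use the following notation.

- $\mathcal F_j$ is generated by the first $j$ parent choices of the walk. Thus $\mathcal F_N$ determines the whole walk and how it stops.
- $J=i$ if the walk stops because the parent of $X_\tau$ is $X_i$. If $X_\tau$ has no parent, then $J=\infty$.
- $T$ is the first $j$ with $X_j\in A$, and $T=N$ if there is none.
- $\mathcal A=\{T<N\}$, and $\mathcal G$ is the event that the walk reaches $*$.

We have $\mathcal G\subseteq\mathcal A\cap\{J=\infty\}$, and we may assume that $\Pr[\mathcal A]>0$.

*Step 1: a submartingale.* Put $U_j=\varphi(X_j)$ for $j\le\tau$, and $U_j=0$ otherwise. Define
$$Y_j=\mathbb E\bigl[\mathbf 1_{\mathcal G}+\mathbf 1_{J<j}\,U_J\mid\mathcal F_j\bigr].$$
Then $Y_0=\varphi(u)$ and
$$\mathbb E[Y_{j+1}\mid\mathcal F_j]=Y_j+U_j\Pr[J=j\mid\mathcal F_j]. \tag{3}$$

We claim that $U_j\le Y_j$. This is clear for $j>\tau$. For $j\le\tau$, use the coupling of Lemma 1. If the unconditioned walk from $X_j$ avoids $X_0,\dots,X_{j-1}$, it reaches $*$ exactly when $\mathcal G$ occurs. If it first meets these nodes at $X_i$, then $J=i$ and it has not yet reached $*$. By Lemma 1 again, it then reaches $*$ with probability at most $\varphi(X_i)=U_J$. Adding the two cases proves the claim.

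*Step 2: discounting.* For $j=N-1,\dots,0$, define the $\mathcal F_j$-measurable variables $a_j\in[0,1]$ recursively by
$$a_j=\mathbf 1_{j<T}\;\mathbb E\Bigl[\mathbf 1_{J=j}\Bigl(1-\mathbf 1_{\mathcal A^c}\prod_{j<i<N}(1+a_i)^{-1}\Bigr)\Bigm|\mathcal F_j\Bigr]. \tag{4}$$
Put $\rho_j=\prod_{i<j}(1+a_i)^{-1}$ and $\Lambda=\sum_ja_j$. Then $\rho_{j+1}$ is $\mathcal F_j$-measurable and $\rho_j\ge e^{-\Lambda}$. On $\{j<T\}$, equation (3), the claim and equation (4) give in turn
$$\begin{aligned}
\mathbb E[\rho_{j+1}Y_{j+1}-\rho_jY_j\mid\mathcal F_j]
&=\rho_{j+1}\bigl(U_j\Pr[J=j\mid\mathcal F_j]-a_jY_j\bigr)\\
&\le\rho_{j+1}U_j\bigl(\Pr[J=j\mid\mathcal F_j]-a_j\bigr)\\
&=\mathbb E[\mathbf 1_{J=j}\mathbf 1_{\mathcal A^c}\,\rho_NU_j\mid\mathcal F_j].
\end{aligned}$$
Sum over $j<T$ and take expectations. On $\mathcal A^c$ we have $T=N$ and $Y_N=\mathbf 1_{J<\infty}U_J$. Therefore
$$\mathbb E[\rho_TY_T]-\varphi(u)\le\mathbb E[\mathbf 1_{\mathcal A^c}\,\rho_TY_T].$$
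On $\mathcal A$ we have $Y_T\ge U_T\ge m$. Hence
$$\varphi(u)\ge\mathbb E[\mathbf 1_{\mathcal A}\,\rho_TY_T]\ge m\,\mathbb E[\mathbf 1_{\mathcal A}\,e^{-\Lambda}]. \tag{5}$$

*Step 3: the total discount.* On $\mathcal A^c$, the expression in large parentheses in (4) is at most $1-e^{-\Lambda}\le\Lambda$. Summing (4) over $j$ gives
$$\mathbb E[\Lambda]\le\Pr[\mathcal A,\ J<\infty]+\mathbb E[\mathbf 1_{\mathcal A^c}\Lambda].$$
Thus $\mathbb E[\mathbf 1_{\mathcal A}\Lambda]\le\Pr[\mathcal A]-\Pr[\mathcal G]$. With $x=\varphi(u)/\Pr[\mathcal A]\le1$, this reads $\mathbb E[\Lambda\mid\mathcal A]\le1-x$. Jensen's inequality in (5) now gives $x\ge me^{x-1}$, that is, $x\ge\psi(m)$. ∎

For $\theta>0$, put $m_\theta=\theta/(1+\theta)$ and
$$\alpha(\theta)=\max\Bigl\{\psi\bigl(\min\{m_\theta,\,1-1/e\}\bigr),\ (1-1/e)\,\psi(m_\theta)\Bigr\}.$$

**Theorem 5 (Thinning).** *For every $O\subseteq V$ and $\theta>0$, there is $y\in[0,1]^V$ supported on $O$ such that, for every $u\in V$,*
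$$\mathbb E[y(R_u)]\le\theta\,h_O(u), \tag{6}$$
$$\mathbb E\bigl[1-e^{-y(R_u)}\bigr]\ge\alpha(\theta)\,h_O(u). \tag{7}$$

*Proof.* Consider the continuous map of $[0,1]^O$ that replaces each $y_t$ by $y_t+\theta-(Hy)(t)$, truncated to $[0,1]$. By Brouwer's theorem, it has a fixed point $y$. For $t\in O$,
$$y_t>0\ \Rightarrow\ (Hy)(t)\le\theta,\qquad\quad y_t<1\ \Rightarrow\ (Hy)(t)\ge\theta. \tag{8}$$

The walk from $u$ meets the support of $y$ with probability at most $h_O(u)$. From the first meeting onward, it collects expected $y$-mass at most $\theta$, by Lemma 1 and (8). This proves (6).

For (7), seed the nodes independently, using either $\pi_s=y_s$ for all $s$ or $\pi_s=1-e^{-y_s}$ for all $s$. Both choices satisfy $\pi_s\ge y_s/(1+y_s)$.

Fix $t\in O$, and let $P_s$ be the probability that $s$ is the first seed on the walk from $t$. For $y_s>0$, the walk reaches $s$ with no earlier seed with probability $P_s/\pi_s$. If $s$ is the first seed, the expected mass strictly after it is at most $\theta-y_s$, by Lemma 1 and (8). Therefore
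$$(Hy)(t)\le\sum_{s:\,y_s>0}P_s\Bigl(\frac{y_s}{\pi_s}+\theta-y_s\Bigr)\le(1+\theta)\,\varphi(t).$$
So $\varphi(t)\ge m_\theta$ if $y_t<1$. If $y_t=1$, we use $\varphi(t)\ge\pi_t$.

Apply Theorem 4 with $A=O$. The choice $\pi_s=1-e^{-y_s}$ gives
$$\mathbb E[1-e^{-y(R_u)}]=\varphi(u)\ge\psi(\min\{m_\theta,1-1/e\})\,h_O(u).$$
The choice $\pi_s=y_s$ gives
$$\mathbb E[\min\{1,y(R_u)\}]\ge\varphi(u)\ge\psi(m_\theta)\,h_O(u).$$
Since $1-e^{-x}\ge(1-1/e)\min\{1,x\}$ for $x\ge0$, inequality (7) follows. ∎

**Lemma 2.** *For all $\eta\in(0,1)$ and $\theta>0$,*
$$\alpha(1)>0.23,\qquad\alpha(2/\eta^2)\ge(1-1/e)(1-\eta),\qquad\alpha(\theta)\ge m_\theta/e .$$

*Proof.* The first bound holds because $0.23e^{0.77}<1/2$. The second holds because
$$(1-\eta)e^\eta\le e^{-\eta^2/2}\le(1+\eta^2/2)^{-1}=m_{2/\eta^2}.$$
For the third, $0.32e^{0.68}<1-1/e$ shows that $\psi(1-1/e)>0.32>0.85/e$. So the first term of $\alpha(\theta)$ suffices when $m_\theta\le0.85$. Otherwise $\psi(m_\theta)\ge1/2$, and the second term is at least $(1-1/e)e^{-1/2}m_\theta>m_\theta/e$. ∎

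**Theorem 6.** *For no $m\in(0,1)$ can $\psi(m)$ be increased in Theorem 4. In Theorem 5, $\alpha(\theta)$ cannot be replaced by any number greater than $\theta/e$, so it is asymptotically optimal as $\theta\to0$.*

*Proof.* Take a complete $D$-ary tree of depth $d$ with root $u$, and let $A=O$ be its leaves. The reverse walk moves from an internal node to a uniformly random child. From a leaf, it moves to a uniformly random proper ancestor. The walk from $u$ visits exactly one leaf, which is uniformly distributed.

A walk from a leaf keeps going as long as each jump is higher than the previous one and the following step enters an unvisited subtree. So it visits at least $j+1$ leaves with probability at least $\binom dj\beta^j$, where $\beta=(1-1/D)/d$.

Seed each leaf with probability $x$. Then $\varphi(u)=x$, while every leaf $t$ has $\varphi(t)\ge x(1+(1-x)\beta)^d$. This bound tends to $xe^{1-x}$ as $D,d\to\infty$. Taking $x$ slightly above $\psi(m)$ proves the first claim.

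By symmetry, all row and column sums of $H$ restricted to $O$ are equal, and they are at least $(1+\beta)^d$. Summing (6) over the leaves gives $\mathbb E[y(R_u)]=y(O)/|O|\le\theta(1+\beta)^{-d}$, which tends to $\theta/e$. The second claim follows from $1-e^{-x}\le x$. ∎

## V. Algorithm Design and Guarantees

For $y\ge0$, define a concave benefit and a linear loss:
$$W(y)=\sum_up(u)\,\mathbb E[1-e^{-y(R_u)}],\qquad Z(y)=\sum_sy_s\,z(\{s\}).$$
Multiply (6) by $l(u)r_{S_r}(u)$ and (7) by $p(u)$, and sum over $u$. For every feasible $O$ and every $\theta>0$, the thinned vector satisfies
$$y(V)\le k,\qquad W(y)\ge\alpha(\theta)\,w(O),\qquad Z(y)\le\theta\,z(O). \tag{9}$$
The algorithms use only the existence of this vector and never compute a fixed point.

### A. Sampling and Rounding

We use the samples of [1]. Draw $\lambda$ independent RR-sets $R^i$, with roots chosen in proportion to $p$, and put
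$$\hat w(S)=\frac{p(V)}\lambda\sum_i\mathbf 1[S\cap R^i\ne\emptyset],\qquad\hat W(y)=\frac{p(V)}\lambda\sum_i\bigl(1-e^{-y(R^i)}\bigr).$$
Also draw $\mu$ roots $u_i$ in proportion to $l$. For each, draw an RR-set of our cascade and an independent RR-set $Q_i$ of the rival's cascade. Let $\hat z_s$ be $l(V)$ times the fraction of samples in which our set contains $s$ and $Q_i$ meets $S_r$. If $p(V)$ or $l(V)$ is zero, the corresponding estimates are zero.

Fix an accuracy $\varepsilon_0$ and one vector $y^*$ that does not depend on the samples. Take $\lambda=O(\varepsilon_0^{-2}k\log(2n/\delta))$ and $\mu=O(\varepsilon_0^{-2}k^2\log(2n/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
$$|\hat w(S)-w(S)|\le\varepsilon_0M,\quad|\hat W(y^*)-W(y^*)|\le\varepsilon_0M,\quad|\hat z_s-z(\{s\})|\le\frac{\varepsilon_0M}k \tag{10}$$
for all feasible $S$ and all $s$.

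Each program below maximizes an explicit smooth concave function over a polytope. We solve it to additive accuracy $\varepsilon_0M$, which takes polynomial time.

**Lemma 3.** *Let $y\ge0$ with $y(V)\le k$, and let $c_s\ge0$ be costs. There are explicit independent random variables $s_1,\dots,s_k$, each a node or a dummy of cost zero, such that the set $S$ of chosen nodes satisfies:*

1. *$\sum_j\Pr[s_j=s]=y_s$ for every node $s$;*
2. *$\mathbb E[\hat w(S)]\ge\hat W(y)$;*
3. *$\sum_{j\ge2}c_{s_j}\le c\cdot y$ in every outcome.*

*Proof.* Give the nodes consecutive half-open intervals of lengths $y_s$ in $[0,k)$, in order of non-increasing cost. The dummy owns the remainder. Let $s_j$ be the owner of a uniform point of $[j-1,j)$.

Claim 1 is immediate. The probability of missing a set $R$ is $\prod_j(1-\Pr[s_j\in R])\le e^{-y(R)}$, which gives claim 2. The ordering ensures that $c_{s_{j+1}}\le\mathbb E[c_{s_j}]$ in every outcome, which gives claim 3. ∎

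Conditional expectations of $\hat w(S)$ are explicit sums of products. We can therefore fix $s_1,\dots,s_k$ one at a time without decreasing the expectation of $\hat w(S)$, or alternatively that of $\hat w(S)-\sum_jc_{s_j}$.

### B. A Fixed Rival

**Algorithm 1**

1. Draw the samples with $\varepsilon_0=\varepsilon/5$.
2. Maximize $\hat W(y)-\hat z\cdot y$ over $y\ge0$ with $y(V)\le k$.
3. Round $y$ by Lemma 3 with costs $\hat z$, using conditional expectations of $\hat w(S)-\sum_j\hat z_{s_j}$.
4. Return $S$.

**Theorem 7.** *Under the LT-model, Algorithm 1 is an $(\alpha(\theta),\theta)$-approximation for Problem 1, simultaneously for all $\theta>0$. In particular, for all feasible $O$ and all $\eta\in(0,1)$,*
$$f(S)+\varepsilon M\ge\max\Bigl\{0.23\,w(O)-z(O),\ \ \Bigl(1-\frac1e-\eta\Bigr)w(O)-\frac2{\eta^2}z(O)\Bigr\}.$$
*If $w(O)\ge e\,z(O)$, then also*
$$f(S)+\varepsilon M\ge\Bigl(\sqrt{w(O)/e}-\sqrt{z(O)}\Bigr)^2. \tag{11}$$

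*Proof.* Let $y^*$ maximize $W-Z$ over the polytope of step 2, and assume (10). The union bound gives $z(S)\le\sum_{s\in S}z(\{s\})$. Hence
$$\begin{aligned}
f(S)&\ge\hat w(S)-\sum_{s\in S}\hat z_s-2\varepsilon_0M\\
&\ge\hat W(y)-\hat z\cdot y-2\varepsilon_0M\\
&\ge W(y^*)-Z(y^*)-5\varepsilon_0M.
\end{aligned}$$
By (9), $W(y^*)-Z(y^*)\ge\alpha(\theta)w(O)-\theta z(O)$ for every feasible $O$ and every $\theta$. Lemma 2 gives the first two explicit bounds. For (11), use $\alpha(\theta)\ge m_\theta/e$ and take the supremum over $\theta>0$. ∎

For example, suppose that an optimal set has $w(O)\ge\kappa z(O)$ with $\kappa>e$. Then (11) gives the ordinary ratio $(e^{-1/2}-\kappa^{-1/2})^2$, up to the additive error.

**Theorem 8.** *Under the LT-model, an efficient algorithm for Problem 2 returns a feasible $S$ with*
$$w(S)\ge0.115\,\mathrm{OPT}-\varepsilon M\qquad\text{and}\qquad z(S)\le B+\varepsilon M.$$

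*Proof.* Let $O$ be optimal, and let $y^*$ be its thinning for $\theta=1$. Put $\varepsilon_0=\varepsilon/2$ and $B'=B+\varepsilon_0M$, and assume (10).

Maximize $\hat W(y)$ subject to $y\ge0$, $y(V)\le k$, $\hat z\cdot y\le B'$, and $y_s=0$ whenever $\hat z_s>B'$. The vector $y^*$ satisfies these constraints, by (9), (10) and the bound $z(\{s\})\le B$ for $s\in O$.

Round with costs $\hat z$, fixing the choices so that $\hat w(\{s_1,\dots,s_k\})\ge\hat W(y)$. Both $\{s_1\}$ and $\{s_2,\dots,s_k\}$ have total cost at most $B'$, the latter by Lemma 3. Return the one with larger $\hat w$.

Since $\hat w$ is subadditive, $\hat w(S)\ge\hat W(y)/2$. Hence $w(S)\ge\frac12\alpha(1)w(O)-2\varepsilon_0M$ and $z(S)\le B+2\varepsilon_0M$. ∎

### C. A Responding Rival

Inequality (6) holds at every node, so one thinned vector works against every response of the rival. The remaining difficulty is that the rival sees the outcome of the rounding and has exponentially many responses. We control all of them through $n+1$ loads.

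**Theorem 9.** *Fix $\eta\in(0,1)$. Under the LT-model, Problem 3 has a $\bigl(1-1/e-\eta,\ O(\log n/\log\log n)\bigr)$-approximation. The hidden constant depends only on $\eta$.*

*Proof.* Put $\theta=8/\eta^2$, so that $(1-\eta/2)\alpha(\theta)\ge1-1/e-\eta$ by Lemma 2. Let $L\ge e\theta$ be the least integer with
$$(n+1)(e\theta/L)^L\le\eta/(2n).$$
Then $L=O(\log n/\log\log n)$. We prove the guarantee with loss coefficient $2(L+1)$. Let $O$ be a feasible set maximizing its right-hand side, let $y^*$ be the thinning of $O$, and put $\varepsilon_0=\varepsilon/(4L+10)$.

*Step 1: samples.* Use the pairs $(u_i,Q_i)$ of Sec. V-A, and put $\omega=l(V)/\mu$. For $x\in\mathbb R_{\ge0}^\mu$, define
$$\Phi(x)=\max_{|S_r|\le k_r}\ \sum_{i:\,Q_i\cap S_r\ne\emptyset}x_i .$$
Let $x_i^S=\omega h_S(u_i)$. For fixed $S$ and $S_r$, the sum above with $x=x^S$ has expectation $z(S,S_r)$. There are at most $(n+1)^{k+k_r}$ such pairs. By Hoeffding's inequality, a polynomial $\mu$ therefore ensures that $|\Phi(x^S)-z^*(S)|\le\varepsilon_0M$ for all feasible $S$.

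With polynomially many further samples, compute $\hat H\ge0$ with $H_{us}-\varepsilon_0/k\le\hat H_{us}\le H_{us}$ for all $u,s$. Choose the sample sizes so that these bounds and the first two bounds of (10) hold together with probability at least $1-\delta/2$.

Put $a_{is}=\omega\hat H_{u_is}$. Since $h_S(u)\le\sum_{s\in S}H_{us}$, every feasible $S$ satisfies
$$z^*(S)\le\Phi\Bigl(\sum_{s\in S}a_{\cdot s}\Bigr)+2\varepsilon_0M. \tag{12}$$

*Step 2: a concave program.* Introduce variables $\xi_{is}$. For $s,v\in V$, write
$$c_{0s}=\sum_i(a_{is}y_s-\xi_{is}),\qquad c_{vs}=k_r\sum_{i:\,v\in Q_i}\xi_{is}.$$
For each $B=j\varepsilon_0M$ with $1\le j\le\lceil1/\varepsilon_0\rceil$, maximize $\hat W(y)$ subject to $y\ge0$, $y(V)\le k$, $0\le\xi_{is}\le a_{is}y_s$, and
$$c_{vs}\le By_s\ \ \text{for all }s,\qquad\sum_sc_{vs}\le\theta B,\qquad\text{for every }v\in V\cup\{0\}. \tag{13}$$

Let $B^*$ be the least of these values with $B^*\ge\Phi(x^O)$. Then $B^*\le z^*(O)+2\varepsilon_0M$. We show that $y^*$ extends to a feasible solution for $B^*$.

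Choose $k_r$ rival seeds greedily to cover the weights $x^O$, and let $I$ be the set of indices left uncovered. The covered weight is at most $\Phi(x^O)$, and greedy gains do not increase. Hence
$$\sum_{i\notin I}x_i^O\le B^*,\qquad k_r\sum_{i\in I:\,v\in Q_i}x_i^O\le B^*\quad\text{for all }v\in V.$$
Set $\xi_{is}=a_{is}y_s^*$ for $i\in I$, and $\xi_{is}=0$ otherwise. The first inequality of (13) holds because $a_{is}\le x_i^O$ for $s\in O$. The second holds because $\sum_sa_{is}y_s^*\le\theta x_i^O$, by (6).

*Step 3: rounding.* For each $B$, round the computed solution at random by Lemma 3, with all costs zero. Define the load of $v\in V\cup\{0\}$ as $\sum_jc_{vs_j}/y_{s_j}$, where dummies contribute zero. By (13), this is a sum of independent variables in $[0,B]$, with total mean at most $\theta B$. Call an outcome *good* if every load is at most $(L+1)B$, and *bad* otherwise.

For every rival set $S_r$ and every $s$ with $y_s>0$,
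$$\sum_{i:\,Q_i\cap S_r\ne\emptyset}a_{is}\le\frac1{y_s}\Bigl(c_{0s}+\frac1{k_r}\sum_{v\in S_r}c_{vs}\Bigr).$$
Sum this over $s\in S$ and use (12). Every good outcome satisfies
$$z^*(S)\le2(L+1)B+2\varepsilon_0M. \tag{14}$$

Now condition on one choice $s_j$, which adds at most $B$ to each load. By the Chernoff bound, the other choices add more than $LB$ to a given load with probability at most $(e\theta/L)^L$. Thus $\Pr[\text{bad}\mid s_j]\le\eta/(2n)$. Subadditivity and monotonicity of $\hat w$ give
$$\mathbb E[\hat w(S)\mathbf 1_{\rm bad}]\le\frac\eta{2n}\sum_{j=1}^k\mathbb E[\hat w(\{s_j\})]\le\frac\eta2\,\mathbb E[\hat w(S)].$$

Replace a bad outcome by the empty set, which also satisfies (14). The resulting value of $\hat w$ lies in $[0,M]$ and has mean at least $(1-\eta/2)\hat W(y)$. It is therefore at least $(1-\eta/2)\hat W(y)-\varepsilon_0M$ with probability at least $\varepsilon_0$. Keep the best of $\lceil\varepsilon_0^{-1}\ln(2/\delta)\rceil$ trials.

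*Step 4: output.* Over all values of $B$, return the set with the largest score $\hat w(S)-2(L+1)B$. By (10) and (14), $f^*(S)$ is at least its score minus $3\varepsilon_0M$. With probability at least $1-\delta/2$, the score for $B^*$ is at least
$$(1-\eta/2)\alpha(\theta)\,w(O)-3\varepsilon_0M-2(L+1)\bigl(z^*(O)+2\varepsilon_0M\bigr).$$
Hence $f^*(S)\ge(1-1/e-\eta)\,w(O)-2(L+1)\,z^*(O)-\varepsilon M$. ∎

## VI. Conclusions

Whether the overall benefit of influence can be guaranteed in advance depends on the diffusion model. Under the LT-model, constant coefficients are achievable against a fixed rival on every network, and a cap on the loss costs only a constant factor, both up to sampling error. Under the stated complexity assumptions, a responding rival raises the loss coefficient to $\Theta(\log n/\log\log n)$, and the IC-model admits no constant coefficients.

The exact constants remain open. For a fixed rival under the LT-model, the infimum of the achievable ratios $\theta/\alpha$ lies between $1+c_0$ and $e$, unless NP = RP. Theorem 6 shows that a better thinning theorem of the same form cannot lower the upper bound.
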